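# Sharp Conditions for Local Composite Quantile Regression in Diffusion Models with Unknown Volatility and Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study local composite quantile regression (CQR) for the coefficient $\beta$ in
$$dX_t=\beta(t/T)b(X_t)\,dt+\sigma(X_{t-})(s_t\,dW_t+dJ_t),$$
observed with step $\Delta\to0$ over a horizon $T=n\Delta\to\infty$. The functions $b,\sigma$ are known and Lipschitz. The predictable volatility $s$ is unknown and bounded by $\kappa$. The jump process $J$ is unknown, with activity of order $r<1$ bounded by $A$.

With a fixed number $q$ of quantiles, local CQR is inconsistent even in the Black–Scholes model. We therefore let $q$ grow, below an explicit bound. Assume a local law of large numbers for the design and a bandwidth with $Th\to\infty$ and $Th^5=O(1)$. Then a weighted local CQR estimator is asymptotically normal, with no contribution from the jumps to its bias or noise, provided
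$$q^2/\{nh\log(1/\Delta)\}\to\infty\quad\text{and}\quad Th\{\Delta\log(1/\Delta)\}^{1-r}\to0 .$$
For this limit to hold throughout the model class, the first condition is necessary for our estimator, and the second is necessary for every estimator.

For $b=\sigma=1$ and $\beta$ in a ball of $C^2$, the minimax root mean squared error has the order of $T^{-2/5}+A\{(2-r)\kappa^2\Delta\log(1/\Delta)\}^{(1-r)/2}$. When the second term dominates, it is the exact asymptotic risk, and a constrained version of the estimator attains it.

**Keywords:** Composite quantile regression, time-dependent drift, jump diffusion, stochastic volatility, exact minimax risk.

## 1. Introduction

CQR was introduced for linear models by Zou and Yuan (2008) and carried over to local polynomial smoothing by Kai, Li and Zou (2010). Li Wei (n.d.) applied it to the diffusion $dX_t=\beta(t)b(X_t)dt+\sigma(X_t)dW_t$. Theorem 2.1 of that paper states the bias, variance and normal limit of local linear CQR with a fixed number $q$ of quantiles, after the diffusion has been replaced by its Euler scheme.

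Two issues arise for the diffusion itself. First, the regression errors have variance of order $1/\Delta$, so the time spanned by the smoothing window must grow. We therefore use rescaled time, as Koo and Linton (2012) do. Second, the Euler scheme discards the skewness of the increments, which moves their quantiles by as much as the drift does. For fixed $q$ this produces a bias that does not vanish.

We work in the larger model
$$dX_t=\beta(t/T)\,b(X_t)\,dt+\sigma(X_{t-})\,(s_t\,dW_t+dJ_t),\qquad 0\le t\le T,\tag{1.1}$$
on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),P)$ satisfying the usual conditions. Here $W$ is a Brownian motion, $s$ is an unknown bounded predictable process, and $J$ is an unknown pure-jump process of bounded activity $r<1$. No smoothness of $s$ is needed. The jumps need not be symmetric, have moments, or be independent of $W$. The diffusion model is the case $s=1$, $J=0$.

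The closest results on drift estimation under jumps use thresholds.

- Gloter, Loukianova and Mai (2018) estimate a parametric drift efficiently in ergodic Lévy-driven equations. For tempered stable jumps of index $\alpha<1$, their sufficient condition is $T\Delta^{1-\alpha-\varepsilon}\to0$.
- Mancini and Renò (2011) and Schmisser (2014) treat nonparametric state-dependent drifts.
- Weaker sampling conditions are available when the Lévy density is bounded (Gloter et al., 2018), the jump law is known (Amorino and Gloter, 2020), or the jumps are symmetric (Mies, 2021).

Among quantile methods, Kulyk and Masuda (2026) study least absolute deviations for a parametric drift under pure-jump locally stable noise. Our class of volatilities and jumps is of the type used by Jacod and Reiss (2014) for minimax estimation of integrated volatility.

We prove a limit theorem for local CQR with growing $q$ in model (1.1), under a local law of large numbers for the design. We find the exact order that $q$ must exceed. We also show that the sampling condition, including its logarithm, cannot be weakened over this class by any estimator. For $b=\sigma=1$ we obtain the minimax rate, and the exact minimax constant when the jumps dominate the error. To our knowledge, the two necessary conditions and the constant are new.

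Several ingredients are borrowed. Thresholds of order $\{\Delta\log(1/\Delta)\}^{1/2}$ are known from volatility estimation (Figueroa-López and Mancini, 2019). Comparison with a deterministically clipped mean is standard for trimmed means (Lugosi and Mendelson, 2021), and our logarithm is analogous to the one in the contamination bias of a sub-Gaussian mean. The lower bounds use the martingale construction of Bass (1983).

Section 2 defines the estimator and gives its asymptotic properties. Section 3 treats relative and minimax efficiency. Section 4 contains the proofs.

## 2. Local estimation of the time-dependent coefficient

We observe a càdlàg solution of (1.1) at $t_i=i\Delta$, $i=0,\dots,n$, where $T=n\Delta$. The target is $\beta(u)$ for a fixed $u\in(0,1)$. Put
$$Y_i=\frac{X_{t_{i+1}}-X_{t_i}}{\sigma(X_{t_i})},\qquad \xi_i=\frac{b(X_{t_i})}{\sigma(X_{t_i})}\,1\Big\{\Big|\frac{b(X_{t_i})}{\sigma(X_{t_i})}\Big|\le\Delta^{-1/2}\Big\}.$$
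For a kernel $K$ and bandwidth $h$, let $x_i=(i/n-u)/h$ and $K_i=K(x_i)$. Let $(g_0,g_1)$ be the first row of the inverse of
$$G=\frac1{nh}\sum_iK_i\xi_i^2\begin{pmatrix}1&x_i\\x_i&x_i^2\end{pmatrix}.$$
The local linear weights $a_i=(nh)^{-1}K_i\xi_i(g_0+g_1x_i)$ satisfy
$$\sum_ia_i\xi_i=1,\qquad\sum_ia_i\xi_ix_i=0.\tag{2.1}$$
The local least squares estimator is $\hat\beta_{LS}(u)=\Delta^{-1}\sum_ia_iY_i$.

Let $\tau_k=k/(q+1)$, $k=1,\dots,q$, and let $\rho_\tau(y)=y(\tau-1\{y<0\})$ be the check loss. Given $L\in(0,\infty]$, let $\hat\theta_k$ be the smallest minimizer of
$$\sum_i|a_i|\,\rho_{\tau_k}\big(\operatorname{sgn}(a_i)Y_i-\theta\big)\quad\text{over real }\theta\text{ with }|\theta|\le L.\tag{2.2}$$
With $\|a\|=\sum_i|a_i|$, the local CQR estimator is
$$\hat\beta(u)=\frac{\|a\|}{q\Delta}\sum_{k=1}^q\hat\theta_k .\tag{2.3}$$
We set it to zero if $G$ is singular, and call it *unconstrained* if $L=\infty$. It differs from the estimator of Li Wei (n.d.) in that the weights remove the local slope and nothing is divided by $b(X_{t_i})$. Thus $b$ may vanish.

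Write $E_i$ and $P_i$ for conditioning on $\mathcal F_{t_i}$, and let $v_i=\Delta^{-1}E_i\int_{t_i}^{t_{i+1}}s_t^2dt$. The processes, $\beta$, $q$ and $L$ may depend on $n$. The constants in the following assumptions do not.

**(A1)** The functions $b$ and $\sigma$ are fixed and Lipschitz, and $\sigma(X_{t_i})>0$. The functions $\beta,\beta',\beta''$ are uniformly bounded on $[0,1]$, and the $\beta''$ are equicontinuous.

**(A2)** The process $s$ is predictable with $|s_t|\le\kappa$. The process $J$ is the sum of its jumps, and its jump measure has a compensator $F_t(dz)dt$ with
$$\int(|z|^r\wedge1)F_t(dz)\le A.$$
Here $\kappa,A>0$ and $0\le r<1$. For $r=0$ this says that the jump intensity is at most $A$.

**(A3)** The kernel $K$ is a symmetric Lipschitz probability density supported in $[-1,1]$. Moreover $\Delta\to0$, $h\to0$ and $Th\to\infty$.

**(A4)** There are constants $m,I,V>0$ such that, for each continuous $f$,
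$$\frac1{nh}\sum_{|x_i|\le1}f(x_i)\,\big(|\xi_i|,\ \xi_i^2,\ \xi_i^2v_i\big)\to_P(m,I,V)\int_{-1}^1f(x)\,dx .$$

Assumption (A4) is a local law of large numbers. It holds automatically when $b=\sigma$ and $s$ is a positive constant, as in the Black–Scholes and Ho–Lee models, with or without jumps.

Define $\mu_2=\int x^2K(x)dx$, $\nu_0=\int K^2(x)dx$, and
$$\omega=\sqrt{(2-r)\log(1/\Delta)},\quad \ell_n=\kappa\sqrt\Delta\,(\omega+\sqrt\omega),\quad p_n=A\Delta\ell_n^{-r},\quad d_n=A\ell_n^{1-r}.\tag{2.4}$$

**Theorem 2.1.** *Assume (A1)–(A4) and one of the following:*

*(i) $L=\infty$ and $\limsup\,(q+1)p_n<1$;*

*(ii) $\ell_n\le L=O(\ell_n)$, with $q$ arbitrary.*

*Then*
$$\hat\beta(u)-\beta(u)=\tfrac12\beta''(u)\mu_2h^2+\frac{\mathcal N_n}{\sqrt{Th}}+o_P(h^2)+O_P\Big(d_n+\frac{\ell_n}{q\Delta}\Big),\tag{2.5}$$
*where $\mathcal N_n\to_{\mathcal L}N(0,\nu_0V/I^2)$. In particular, suppose that $Th^5=O(1)$ and*
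$$\frac{q^2}{nh\log(1/\Delta)}\to\infty,\tag{2.6}$$
$$Th\,\{\Delta\log(1/\Delta)\}^{1-r}\to0.\tag{2.7}$$
*Then*
$$\sqrt{Th}\,\Big\{\hat\beta(u)-\beta(u)-\tfrac12\beta''(u)\mu_2h^2\Big\}\to_{\mathcal L}N\Big(0,\frac{\nu_0V}{I^2}\Big).\tag{2.8}$$

A sequence $q$ satisfying both (i) and (2.6) exists exactly when (2.7) holds. The choice $L=\infty$, $q=\lceil\sqrt{nh}\log(1/\Delta)\rceil$ uses none of $\kappa,A,r$. It satisfies (i) and (2.6) whenever $Th\Delta^{1-r}\log^{2-r}(1/\Delta)\to0$.

The next theorem shows that neither (2.6) nor (2.7) can be weakened. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $c_k=\Phi^{-1}(\tau_k)$.

**Theorem 2.2.** *Assume (A3), and fix $\kappa,A,r$.*

*(a) Let $q$ be fixed, and let $dX_t=\beta X_tdt+sX_tdW_t$ with $X_0>0$ and constants $\beta$ and $s>0$. The unconstrained estimator and the estimator of Li Wei (n.d.) both converge in probability to*
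$$\beta-\frac{s^2}2\Big(1-\frac1q\sum_{k=1}^qc_k^2\Big)<\beta .$$

*(b) If (2.6) fails, there is a sequence of models without jumps, satisfying (A1)–(A4), for which the unconstrained estimator does not satisfy (2.8).*

*(c) If (2.7) fails, no estimator satisfies (2.8) for all sequences of models obeying (A1)–(A4).*

Parts (b) and (c) concern the whole class. Their least favourable models vary with $n$ and have path-dependent volatility, so smaller classes may admit weaker conditions. We do not claim that the upper bound on $q$ in (i) is necessary.

## 3. Asymptotic relative efficiency and minimax efficiency

For a fixed $\beta$ with $\beta''(u)\ne0$, the limit (2.8) gives the asymptotic mean squared error and optimal bandwidth
$$\Big\{\tfrac12\beta''(u)\mu_2\Big\}^2h^4+\frac{\nu_0V}{I^2Th},\qquad h_{opt}=\Big[\frac{\nu_0V}{I^2\{\beta''(u)\mu_2\}^2}\Big]^{1/5}T^{-1/5}.\tag{3.1}$$
In the diffusion model $V=I$, so the variance is $\nu_0/(ITh)$. This is the variance of weighted local least squares in the Euler scheme. The fixed-$q$ inflation factor $R(q)$ of Kai, Li and Zou (2010) and Li Wei (n.d.) is absent.

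With jumps, CQR gains over least squares. Let $b=\sigma=1$, let $s$ be constant, and let $J$ be a fixed compound Poisson process with centred jumps and $\varsigma^2=\operatorname{Var}J_1<\infty$. Then $\hat\beta_{LS}$ has the same smoothing bias, and its variance is asymptotic to $\nu_0(s^2+\varsigma^2)/(Th)$. Under the conditions of (2.8), the ratio of the optimized asymptotic errors is
$$\mathrm{ARE}(\hat\beta,\hat\beta_{LS})=(1+\varsigma^2/s^2)^{4/5}.\tag{3.2}$$
If the jumps have nonzero mean, least squares is inconsistent for $\beta(u)$.

We next compare CQR with all estimators. Fix $B>0$ and $0\le\kappa_0<\kappa$. Let $\mathcal P_n$ consist of the models (1.1) with $b=\sigma=1$ and $X_0=0$ that satisfy (A2), $\kappa_0\le s_t\le\kappa$, and $|\beta|,|\beta'|,|\beta''|\le B$. Define
$$\mathcal R_n=\inf_{\tilde\beta}\sup_{\mathcal P_n}\big[E\{\tilde\beta-\beta(u)\}^2\big]^{1/2},$$
where the infimum runs over all measurable functions of the observations.

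**Theorem 3.1.** *Let $\Delta\to0$ and $T\to\infty$. Take $K$ as in (A3) and $h=T^{-1/5}$.*

*(a) We have $\mathcal R_n\asymp T^{-2/5}+d_n$. If $L=\ell_n$ and $qp_n\to\infty$, then*
$$\sup_{\mathcal P_n}\big[E\{\hat\beta(u)-\beta(u)\}^2\big]^{1/2}\le CT^{-2/5}+(1+o(1))\,d_n.\tag{3.3}$$

*(b) If $T^{2/5}d_n\to\infty$, then*
$$\mathcal R_n\sim A\,\big\{(2-r)\,\kappa^2\Delta\log(1/\Delta)\big\}^{(1-r)/2},\tag{3.4}$$
*and the estimator in (a) attains this risk.*

*(c) If $(q+1)p_n$ stays in a compact subset of $(0,1)$, the unconstrained estimator has error $O_P(T^{-2/5}+d_n)$ uniformly over $\mathcal P_n$.*

The constant in (3.4) does not depend on $\kappa_0$. An arbitrarily short interval of possible volatilities therefore costs as much as the whole of $[0,\kappa]$.

## 4. Proofs of the results

Below, $C$ and $c$ are positive constants independent of $n$ and $i$, and $N$ is a standard normal variable. Let $\psi_\ell(y)=\max(-\ell,\min(y,\ell))$. We first prove three lemmas.

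**Lemma 4.1.** *Let $Q$ be the left-continuous quantile function of a probability distribution with masses $w_i$ at points $y_i$. For every $\ell>0$,*
$$\Big|\frac1q\sum_k\psi_\ell(Q(\tau_k))-\sum_iw_i\psi_\ell(y_i)\Big|\le\frac{2\ell}{q+1}.$$
*If $\sum_iw_i1\{|y_i|>\ell\}<1/(q+1)$, then $|Q(\tau_k)|\le\ell$ for all $k$.*

**Proof.** The function $\psi_\ell\circ Q$ is nondecreasing, is bounded in absolute value by $\ell$, and has integral $\sum_iw_i\psi_\ell(y_i)$. Upper and lower Riemann sums give
$$\Big|(q+1)\int_0^1\psi_\ell(Q(\tau))d\tau-\sum_k\psi_\ell(Q(\tau_k))\Big|\le\ell .$$
Replacing $1/(q+1)$ by $1/q$ in front of the sum costs at most $\ell/(q+1)$. The second statement follows from the definition of $Q$. ∎

**Lemma 4.2.** *Assume (A1)–(A3), and let $\ell_n\le\ell=O(\ell_n)$. On the event $\{|b(X_{t_i})/\sigma(X_{t_i})|\le\Delta^{-1/2}\}$ we can write*
$$\psi_\ell(Y_i)=\beta(i/n)\xi_i\Delta+M_i+R_i,$$
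*where $M_i$ is $\mathcal F_{t_{i+1}}$-measurable and*
$$E_iM_i=0,\qquad E_iM_i^2=\Delta(v_i+o(1)),\qquad E_iM_i^4\le C\Delta^2,\tag{4.1}$$
$$E_i|R_i|\le(1+o(1))A\Delta\ell^{1-r},\qquad E_i\psi_\ell(Y_i)^2\le C\Delta,\tag{4.2}$$
$$P_i(|Y_i|>2\ell_n)\le(1+o(1))p_n.\tag{4.3}$$
*The $o(1)$ terms are deterministic and uniform in $i$. They depend on the model only through $\kappa,A,r$, the Lipschitz constants, and the bounds on $\beta$ and $\beta'$.*

**Proof.** Measure time from $t_i$ and condition on $\mathcal F_{t_i}$. Put $p=A\Delta\ell^{-r}$ and
$$U_t=(X_t-X_0)/\sigma(X_0),\qquad\vartheta=\inf\{t:|U_t|\ge\Delta^{1/4}\}\wedge\Delta,\qquad\gamma_t=1\{t\le\vartheta\}\frac{\sigma(X_{t-})}{\sigma(X_0)} .$$
For $t\le\vartheta$ we have $|\gamma_t-1|\le C\Delta^{1/4}$. Let $M(t)=\int_0^t\gamma s\,dW$ and $M_i=M(\Delta)$. Let $B_i$ be the drift part of $U_\vartheta$. Since $|b(X_t)/\sigma(X_0)-\xi_i|\le C|U_t|$, we have $|B_i|\le C\sqrt\Delta$. With
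$$y=B_i+M_i,\qquad S=\sum_{0<t\le\Delta}|\gamma_t(J_t-J_{t-})|,$$
equation (1.1) gives $|U_\vartheta-y|\le S$.

*The jumps.* Define
$$\Lambda(t)=\sum_{0<t'\le t}\min\{|\gamma_{t'}(J_{t'}-J_{t'-})|/\ell,\,1\}.$$
Then $\min(S,\ell)\le\ell\Lambda(\Delta)$ and $1\{S>\ell\}\le\Lambda(\Delta)$. For $x\ge1$ we have $\min(x|z|,1)\le x^r(|z|^r\wedge1)$. By (A2), the compensator of $\Lambda$ therefore has density at most $(1+o(1))p/\Delta$.

Also $E(|M_i|\mid\mathcal F_t)\le|M(t)|+C\sqrt\Delta$, and the right side is predictable. Taking the optional projection and then the compensator gives
$$E_i|M_i|\Lambda(\Delta)\le E_i\int_0^\Delta(|M(t)|+C\sqrt\Delta)\,d\Lambda(t)\le C\sqrt\Delta\,p .$$
Since $\sqrt\Delta=o(\ell)$, we obtain
$$E_i\Lambda(\Delta)\le(1+o(1))p,\qquad E_i(\ell+|y|)\Lambda(\Delta)\le(1+o(1))\ell p.\tag{4.4}$$

*The continuous part.* Let $\kappa_n=\kappa(1+C\Delta^{1/4})$. The exponential martingale inequality gives $P_i(|M_i|>x)\le2\exp\{-x^2/(2\kappa_n^2\Delta)\}$. For large $n$,
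$$\frac{\ell-C\sqrt\Delta}{\kappa_n\sqrt\Delta}\ge\omega+\frac{\sqrt\omega}2.$$
Since $p\asymp e^{-\omega^2/2}\omega^{-r}$, it follows that
$$P_i(|y|>\ell)=o(p),\qquad E_i|y|1\{|y|>\ell\}=o(\ell p).\tag{4.5}$$

*Combination.* For large $n$ we have $2\ell<\Delta^{1/4}$. Hence, on $\mathcal G=\{|y|\le\ell,\ S\le\ell\}$,
$$\vartheta=\Delta,\qquad |Y_i|\le2\ell,\qquad |\psi_\ell(Y_i)-y|\le S.$$
By (4.4) and (4.5), $P_i(\mathcal G^c)\le(1+o(1))p$. Taking $\ell=\ell_n$ gives (4.3). The Itô isometry and the Burkholder inequality give (4.1). Splitting over $\mathcal G$ and $\mathcal G^c$ gives $E_i\psi_\ell(Y_i)^2\le2E_iy^2+C\ell^2p\le C\Delta$.

On $\mathcal G^c$ we use $|\psi_\ell(Y_i)-y|\le\ell+|y|$. Thus, everywhere,
$$|\psi_\ell(Y_i)-y|\le(\ell+|y|)\Lambda(\Delta)+2|y|1\{|y|>\ell\}.$$
The right side has conditional mean at most $(1+o(1))\ell p$.

It remains to replace $B_i$ by $\beta(i/n)\xi_i\Delta$. For $t<\vartheta$ we have $|U_t|\le C\sqrt\Delta+|M(t)|+\min(S,1)$, and (A2) gives $E_i\min(S,1)\le C\Delta$. Using $|\xi_i|\le\Delta^{-1/2}$ and the bound on $\beta'$,
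$$E_i|B_i-\beta(i/n)\xi_i\Delta|\le C\Delta^{3/2}+C\sqrt\Delta\,P_i(\vartheta<\Delta)=o(\ell p).$$
This proves (4.2). ∎

The lower bounds use the following construction of Bass (1983). Suppose that all difference quotients of $g$ lie in a bounded closed interval, and set $g_t(w)=Eg(w+\sqrt{1-t}\,N)$. Itô's formula gives
$$g_t(W_t)=Eg(N)+\int_0^tg_{t'}'(W_{t'})\,dW_{t'},\qquad0\le t\le1.\tag{4.6}$$
The integrand lies in the same interval, and the terminal value is $g(W_1)$.

**Lemma 4.3.** *Let $0\le\kappa_0<\kappa$ and $0<\delta<1$. There is $\bar s\in(\kappa_0,\kappa)$ with the following property. For all small $\Delta$ there are $\theta\in[(1-\delta)d_n,\,2d_n]$ and a process*
$$Z_t=-\theta t+\int_0^ts\,dW+J_t,\qquad0\le t\le\Delta,$$
*satisfying (A2), such that $s_t=\bar s+o(1)$ uniformly and $Z_\Delta$ has a symmetric law.*

**Proof.** We add rare upward jumps, and then adjust the continuous part to restore the symmetry. This adjustment has a negative mean, which becomes the drift.

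*Step 1: scaling.* Fix $\bar s\in(\kappa_0,\kappa)$. Rescale time by $\Delta$ and space by $\bar s\sqrt\Delta$. We then need a process on $[0,1]$ with volatility $1+o(1)$, a symmetric terminal law, and
$$\int|z|^rF_t(dz)\le\alpha:=A\bar s^{-r}\Delta^{1-r/2}=A\bar s^{-r}e^{-\omega^2/2}.\tag{4.7}$$
A rescaled drift $-\tilde\theta$ corresponds to $\theta=\bar s\tilde\theta/\sqrt\Delta$.

Fix $\eta\in(0,1/4)$ and $H$ with $P(|N|>H)\le\eta^2$. Constants may depend on $\eta$ and $H$. Put
$$D=(1-\eta)\omega,\qquad\lambda=\alpha\omega^{-r}.$$
Write $N(D,1-\eta)=\Gamma_0+\Gamma_1$, where $\Gamma_0$ is the restriction to $[D-H,D+H]$. Then $\epsilon:=\Gamma_1(\mathbb R)\le\eta^2$. Let $\Gamma_1^-$ be the reflection of $\Gamma_1$ about zero, and let $\varphi_\eta$ be the $N(0,\eta)$ density.

*Step 2: the jump.* Let $\vartheta$ be the first time at which $\lambda\int_0^t1\{|W_{t'}|\le H\}dt'$ reaches an independent standard exponential variable. For $0\le t<t'\le1$,
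$$e^{-\lambda}(1-\eta^2)\lambda(t'-t)\le P(t<\vartheta\le t')\le\lambda(t'-t).\tag{4.8}$$
Put $\pi=P(\vartheta\le1)$ and $\pi_0=\pi/(1+\epsilon)$.

If $1-\eta<\vartheta\le1$, call the jump *reflected* with probability $\epsilon\pi_0/P(1-\eta<\vartheta\le1)$. By (4.8), this number is at most $\eta e^\lambda/(1-\eta^2)$, which is below one for small $\Delta$. All other jumps are *ordinary*. The reflected and ordinary types have total probabilities $\epsilon\pi_0$ and $\pi_0$.

Given $\vartheta$ and the type, draw $\zeta$ independently of $W$ from
$$N(D,\vartheta)\quad\text{(ordinary)},\qquad(\Gamma_1^-/\epsilon)*N(0,\vartheta-1+\eta)\quad\text{(reflected)}.$$
The law of $\zeta+W_1-W_\vartheta$, restricted to $\{\vartheta\le1\}$, is then
$$\pi_0\,(\Gamma_0+\Gamma_1+\Gamma_1^-)*\varphi_\eta.\tag{4.9}$$

*Step 3: restoring symmetry.* Let $f_0=\Gamma_0*\varphi_\eta$. We have
$$\sup_y\varphi_\eta(y-x)/\varphi(y)=\eta^{-1/2}e^{x^2/(2(1-\eta))}.$$
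Consequently,
$$\sup_y\frac{\pi_0f_0(y)}{\varphi(y)}\le C\lambda\exp\Big\{\frac{(D+H)^2}{2(1-\eta)}\Big\}\le Ce^{-\eta\omega^2/2+C\omega}\to0 .$$
Hence
$$f=\{1-\pi+\pi_0(1-\epsilon)\}\varphi-\pi_0f_0\tag{4.10}$$
has mass $1-\pi$, and $f/\varphi\to1$ uniformly. The law of $W_1$ restricted to $\{\vartheta>1\}$ also has mass $1-\pi$. Its density is $k\varphi$, with $e^{-\lambda}\le k\le1$. Let $g$ be the increasing map that transports $k\varphi$ to $f$.

We claim that all difference quotients of $g$ are $1+o(1)$. Let $\Psi$ be a distribution function whose density lies between $(1-\varepsilon)\varphi$ and $(1+\varepsilon)\varphi$. The function $\mathcal I=\varphi\circ\Phi^{-1}$ is concave and vanishes at $0$ and $1$. So $\mathcal I(\Psi)/\mathcal I(\Phi)$ lies between $\Psi/\Phi$ and $(1-\Psi)/(1-\Phi)$, and hence in $[1-\varepsilon,1+\varepsilon]$. The locally Lipschitz map $\Phi^{-1}\circ\Psi$ thus has, almost everywhere, the derivative
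$$\frac{\Psi'}{\mathcal I(\Psi)}\in\Big[\frac{1-\varepsilon}{1+\varepsilon},\frac{1+\varepsilon}{1-\varepsilon}\Big].$$
The map $g$ is one such map followed by the inverse of another, with $\varepsilon\to0$. This proves the claim, and also shows that $g(0)\to0$.

*Step 4: the process.* Set $\tilde\theta=-Eg(N)$ and, with $g_t$ as in (4.6),
$$Z_t=\tilde\theta(1-t)+\begin{cases}g_t(W_t),&t<\vartheta,\\ \zeta+W_t-W_\vartheta,&t\ge\vartheta.\end{cases}$$
Use the filtration generated by $W$ and the marked jump, in which $W$ remains a Brownian motion. Then $Z_0=0$, the drift is $-\tilde\theta$, and the volatility is $1+o(1)$. The law of $Z_1$ is the sum of (4.9) and (4.10). The terms in $\Gamma_0$ cancel, so this law is symmetric.

The jump intensity is $\lambda1\{t\le\vartheta,\ |W_t|\le H\}$. A jump at time $t$ has size $\zeta-g_t(W_t)$, whose conditional absolute mean is at most $D+C$ when $|W_t|\le H$. By Jensen's inequality, for small $\Delta$,
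$$\int|z|^rF_t(dz)\le\lambda(D+C)^r\le\lambda\omega^r=\alpha.$$
This is (4.7).

*Step 5: the drift.* We have
$$\int gk\varphi=\int yf(y)dy=-\pi_0(1-\epsilon)D,\qquad\int|g|(1-k)\varphi=O(\lambda).$$
Thus $\tilde\theta=\pi_0(1-\epsilon)D+O(\lambda)$. By (4.8),
$$\frac{(1-\eta)(1-\eta^2)^2}{1+\eta^2}-o(1)\le\frac{\tilde\theta}{\lambda\omega}\le1+o(1).$$
Finally, $\bar s\lambda\omega/\sqrt\Delta\sim(\bar s/\kappa)^{1-r}d_n$. Choosing $\eta$ small and $\bar s$ close to $\kappa$ proves the lemma. ∎

### Proof of Theorem 2.1

Indices with $\xi_i=0$ carry no weight and are omitted. By (A4), $G\to_PI\operatorname{diag}(1,\mu_2)$. Hence $g_0\to_P1/I$ and $g_1\to_P0$. Uniformly in $i$,
$$|a_i|=(1+o_P(1))\frac{K_i|\xi_i|}{nhI},\qquad\|a\|\to_P\frac mI.\tag{4.11}$$
Let $Q$ be the quantile function of the points $\operatorname{sgn}(a_i)Y_i$ with masses $|a_i|/\|a\|$. Convexity of (2.2) gives $\hat\theta_k=\psi_L(Q(\tau_k))$.

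In case (ii) put $\ell=L$. In case (i) put $\ell=2\ell_n$, and consider the martingale sum
$$\frac1{nh}\sum_iK_i|\xi_i|\big[1\{|Y_i|>\ell\}-P_i(|Y_i|>\ell)\big].$$
By (4.3) and (A4), its predictable variation is $O_P(p_n/(nh))$. This is $o_P(p_n^2)$, since $nhp_n=ATh\ell_n^{-r}\to\infty$. By Lenglart's inequality the sum is $o_P(p_n)$. Combining this with (4.3) and (4.11),
$$\frac1{\|a\|}\sum_i|a_i|1\{|Y_i|>\ell\}\le(1+o_P(1))p_n .$$
With probability tending to one, the right side is below $1/(q+1)$. On that event Lemma 4.1 gives $\hat\theta_k=\psi_\ell(Q(\tau_k))$ for all $k$.

In both cases, Lemma 4.1 and the oddness of $\psi_\ell$ yield, with probability tending to one,
$$\Big|\hat\beta(u)-\frac1\Delta\sum_ia_i\psi_\ell(Y_i)\Big|\le\frac{2\ell\|a\|}{(q+1)\Delta}.\tag{4.12}$$
We insert the decomposition of Lemma 4.2 and treat its three terms.

*The drift term.* By (A4), $\sum_ia_i\xi_ix_i^2\to_P\mu_2$ and $\sum_i|a_i\xi_i|=O_P(1)$. Taylor's formula and (2.1) give
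$$\sum_ia_i\xi_i\beta(i/n)=\beta(u)+\tfrac12\beta''(u)\mu_2h^2+o_P(h^2).$$

*The remainder.* By (4.2) and (A4), the nonnegative sum $(nh\Delta)^{-1}\sum_iK_i|\xi_i||R_i|$ has a compensator of order $O_P(d_n)$. Lenglart's inequality and (4.11) give $\Delta^{-1}\sum_i|a_iR_i|=O_P(d_n)$.

*The martingale term.* We have
$$\frac1\Delta\sum_ia_iM_i=\frac{g_0S_0+g_1S_1}{\sqrt{Th}},\qquad S_j=\frac1{\sqrt{nh\Delta}}\sum_iK_ix_i^j\xi_iM_i .$$
By (4.1) and (A4), the predictable variation of $S_j$ tends in probability to $V\int x^{2j}K^2$. Since $\xi_i^2\le1/\Delta$, the sum of the conditional fourth moments is at most
$$\frac C{(nh)^2}\sum_iK_i^4\xi_i^4\le\frac C{Th}\cdot\frac1{nh}\sum_iK_i^4\xi_i^2\to_P0.$$
The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1, with constant limiting variance) gives $S_0\to_{\mathcal L}N(0,\nu_0V)$ and $S_1=O_P(1)$.

This proves (2.5) with $\mathcal N_n=g_0S_0+g_1S_1$. Conditions (2.6) and (2.7) say respectively that $\sqrt{Th}\,\ell_n/(q\Delta)\to0$ and $\sqrt{Th}\,d_n\to0$. Hence (2.8) follows. ∎

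### Proof of Theorem 2.2

In all the models below $\xi_i=1$. For large $n$ the weights $a_i=(1+o(1))K_i/(nh)$ are therefore deterministic, nonnegative, and sum to one.

**(a)** Here $Y_i=\exp\{(\beta-s^2/2)\Delta+s\sqrt\Delta N_i\}-1$, with independent standard normal $N_i$. The density of $e_i=Y_i/(s\sqrt\Delta)$ tends to $\varphi$ locally uniformly. Its $\tau_k$-quantile is
$$c_{k,n}=c_k+\frac{\sqrt\Delta}s\Big\{\beta-\frac{s^2}2(1-c_k^2)\Big\}+O(\Delta).\tag{4.13}$$
The estimator of Li Wei (n.d.) equals $s\Delta^{-1/2}q^{-1}\sum_k\hat\alpha_k$, where $(\hat\alpha_1,\dots,\hat\alpha_q,\hat\alpha)$ minimizes
$$\sum_k\sum_iK_i\rho_{\tau_k}(e_i-\alpha_k-\alpha x_i).$$
Substitute $\alpha_k=c_{k,n}+z_k/\sqrt{nh}$ and $\alpha=z/\sqrt{nh}$. For $e\neq0$, the identity of Knight (1998) reads
$$\rho_\tau(e-x)-\rho_\tau(e)=x(1\{e<0\}-\tau)+\int_0^x(1\{e\le t\}-1\{e\le0\})\,dt .$$
The first terms sum to a linear form whose coefficients are centred and have bounded variances. The integral terms sum to a convex function with variance $O((nh)^{-1/2})$, whose mean tends to $\frac12\sum_k\varphi(c_k)(z_k^2+\mu_2z^2)$.

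Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard, 1991). The limit is positive definite, so the minimizers are $O_P(1)$. Thus $\hat\alpha_k=c_{k,n}+O_P((nh)^{-1/2})$. The same argument, without the slope and with weights $nha_i$, applies to (2.3). Since $\sum_kc_k=0$, (4.13) gives the stated limit with error $O_P(\sqrt\Delta+(Th)^{-1/2})$.

The function $\{\Phi^{-1}(\tau)\}^2$ is convex, because its second derivative is $2(1+x^2)/\varphi(x)^2$ at $x=\Phi^{-1}(\tau)$. Apply Jensen's inequality on the intervals of length $1/(q+1)$ centred at the $\tau_k$. This bounds $q^{-1}\sum_kc_k^2$ by $E(N^2\mid|N|\le x)$ for a finite $x$, which is less than one.

**(b)** Pass to a subsequence on which $q^2\le Cnh\log(1/\Delta)$. If $q$ is constant on a further subsequence, apply (a). Otherwise $q\to\infty$. The function $\sqrt{\log x}/x$ decreases for $x\ge2$, and $nh\ge1/\Delta$ eventually. Therefore
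$$\sqrt{nh\log q}\,/q\ge c.\tag{4.14}$$

Put $\bar\Phi=1-\Phi$ and $y(z)=(q+1)\bar\Phi(z)$. Let $\mathcal E$ be the set of $z$ for which $y(z)\le\sqrt q$ and the fractional part of $y(z)$ lies in $[1/4,3/4]$. Then $\inf\mathcal E\to\infty$ and $\sup\mathcal E\le C\sqrt{\log q}$. Mills' inequality gives $|dz/dy|\ge1/\{y(1+z)\}$ for $z\geq0$. Integrating over the admissible $y$ shows that the Lebesgue measure of $\mathcal E$ satisfies
$$|\mathcal E|\ge c\sqrt{\log q}.$$

Let $\chi(w)=|\mathcal E\cap(-\infty,w)|$. Consider two models with $b=\sigma=1$, $\beta=0$ and $J=0$, driven by the same Brownian motion, with increments
$$Y_i^{(0)}=\tfrac\kappa2\sqrt\Delta\,N_i,\qquad Y_i^{(1)}=\tfrac\kappa2\sqrt\Delta\,\{N_i+\chi(N_i)-E\chi(N)\}.$$
By (4.6), the second model can be realized with $\kappa/2\le s_t\le\kappa$. Since $E\chi(N)^2\to0$, both satisfy (A4) with $m=I=1$ and $V=\kappa^2/4$.

Let $Q$ be the quantile function of the $N_i$ with masses $a_i$. Put $\bar\Phi_n(z)=\sum_ia_i1\{N_i>z\}$ and $j(z)=\#\{k:Q(\tau_k)>z\}$. Quantiles commute with continuous increasing maps, so
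$$\sqrt{Th}\,\{\hat\beta^{(1)}(u)-\hat\beta^{(0)}(u)\}=\frac\kappa2\sqrt{nh}\int_{\mathcal E}\Big\{\frac{j(z)}q-\bar\Phi(z)\Big\}dz.\tag{4.15}$$

We have $j(z)\le\lfloor(q+1)\bar\Phi_n(z)\rfloor$. If the fractional part of $y$ lies in $[1/4,3/4]$, then for every $y'$,
$$\lfloor y'\rfloor\le y-\tfrac14+2|y'-y|.$$
Indeed, $\lfloor y'\rfloor=\lfloor y\rfloor$ when $|y'-y|<1/4$, and otherwise $\lfloor y'\rfloor\le y'$ suffices. For large $q$, the integrand in (4.15) is therefore at most $-1/(8q)+4|\bar\Phi_n(z)-\bar\Phi(z)|$. Moreover,
$$E\int_{\mathcal E}|\bar\Phi_n-\bar\Phi|\le\frac C{\sqrt{nh}}\int_{\inf\mathcal E}^\infty\bar\Phi^{1/2}=o\big((nh)^{-1/2}\big).$$
By (4.14), the quantity (4.15) is at most $-c+o_P(1)$. The two normalized estimators therefore cannot have the same normal limit, and (2.8) fails in at least one model.

**(c)** Concatenate independent copies of the process in Lemma 4.3, taking $\delta=1/2$. This gives a model $X$ with $b=\sigma=1$ and $\beta\equiv-\theta$. The process $-X$ is a model with $\beta\equiv\theta$, driven by $-W$ and $-J$. Both satisfy (A1)–(A4), with $m=I=1$ and $V=\bar s^2$.

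The observed increments are independent and symmetric, so the two samples have exactly the same law. If an estimator $\tilde\beta$ satisfied (2.8) in both models, then $\sqrt{Th}(\tilde\beta-\theta)$ and $\sqrt{Th}(\tilde\beta+\theta)$ would have the same normal limit under this law. That forces $\sqrt{Th}\,\theta\to0$. Since $\theta\ge d_n/2$, (2.7) follows. ∎

### Proof of Theorem 3.1

*Upper bounds.* For large $n$ the weights are deterministic and nonnegative, with $\sum_ia_i=1$ and $\sum_ia_i^2\le C/(nh)$. Let $\ell_n\le L=O(\ell_n)$. Lemma 4.2 holds uniformly over $\mathcal P_n$, and (4.12) holds surely with $\ell=L$. By (2.1) and (4.2),
$$\Big|\frac1\Delta\sum_ia_iE_i\psi_L(Y_i)-\beta(u)\Big|\le Ch^2+(1+o(1))AL^{1-r}.$$
The martingale sum $\Delta^{-1}\sum_ia_i\{\psi_L(Y_i)-E_i\psi_L(Y_i)\}$ has variance at most $C/(Th)$. Hence the root mean squared error is at most
$$CT^{-2/5}+(1+o(1))AL^{1-r}+\frac{2L}{q\Delta}.\tag{4.16}$$
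Since $\ell_n/(q\Delta)=d_n/(qp_n)$, taking $L=\ell_n$ proves (3.3).

For (c), (4.3) and Chebyshev's inequality show that
$$\sum_ia_i1\{|Y_i|>2\ell_n\}<1/(q+1)$$
outside an event of probability $O(1/(nhp_n))=o(1)$, uniformly over $\mathcal P_n$. Off that event, Lemma 4.1 shows that the unconstrained estimator equals the one with $L=2\ell_n$. Now (4.16) gives (c).

*Lower bounds.* Fix $\delta\in(0,1)$ and construct $X$ and $-X$ from Lemma 4.3, as in the proof of Theorem 2.2(c). For large $n$ both belong to $\mathcal P_n$. Their samples have the same law, and their drifts are $-\theta$ and $\theta$. Every estimator therefore has mean squared error at least $\theta^2\ge(1-\delta)^2d_n^2$ in one of them. As $\delta$ is arbitrary,
$$\liminf\mathcal R_n/d_n\ge1.$$

Next take $s=\kappa$ and $J=0$. Compare $\beta_0=0$ with $\beta_1=ch^2\phi((\cdot-u)/h)$, where $\phi$ is smooth, is supported in $[-1,1]$, and has $\phi(0)=1$. For small $c$, both models belong to $\mathcal P_n$. The Kullback–Leibler divergence between the samples is at most
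$$\frac T{2\kappa^2}\int_0^1\beta_1^2=O(Th^5)=O(1).$$
When this divergence is bounded, the maximal error probability of any test stays bounded away from zero (Tsybakov, 2009, Theorem 2.2). Thus $\mathcal R_n\ge ch^2=cT^{-2/5}$.

These two lower bounds and (3.3) give (a) and (b). ∎

## References

Amorino, C. and Gloter, A. (2020). *Contrast function estimation for the drift parameter of ergodic jump diffusion process.* Scand. J. Statist., **47**: 279–346.

Bass, R. F. (1983). *Skorokhod imbedding via stochastic integrals.* Séminaire de Probabilités XVII, Lecture Notes in Math., **986**: 221–224.

Figueroa-López, J. E. and Mancini, C. (2019). *Optimum thresholding using mean and conditional mean squared error.* J. Econometrics, **208**: 179–210.

Gloter, A., Loukianova, D. and Mai, H. (2018). *Jump filtering and efficient drift estimation for Lévy-driven SDEs.* Ann. Statist., **46**: 1445–1480.

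Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

Jacod, J. and Reiss, M. (2014). *A remark on the rates of convergence for integrated volatility estimation in the presence of jumps.* Ann. Statist., **42**: 1131–1144.

Kai, B., Li, R. and Zou, H. (2010). *Local composite quantile regression smoothing: an efficient and safe alternative to local polynomial regression.* J. R. Statist. Soc. B, **72**: 49–69.

Knight, K. (1998). *Limiting distributions for $L_1$ regression estimators under general conditions.* Ann. Statist., **26**: 755–770.

Koo, B. and Linton, O. (2012). *Estimation of semiparametric locally stationary diffusion models.* J. Econometrics, **170**: 210–233.

Kulyk, O. M. and Masuda, H. (2026). *LAD estimation of locally stable SDE.* arXiv:2603.28564.

Li Wei (n.d.). *Revealing the limiting characteristics of regional composite quantile regression within diffusion models.*

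Lugosi, G. and Mendelson, S. (2021). *Robust multivariate mean estimation: the optimality of trimmed mean.* Ann. Statist., **49**: 393–410.

Mancini, C. and Renò, R. (2011). *Threshold estimation of Markov models with jumps and interest rate modeling.* J. Econometrics, **160**: 77–92.

Mies, F. (2021). *Estimation of state-dependent jump activity and drift for Markovian semimartingales.* J. Statist. Plann. Inference; arXiv:1811.06351.

Pollard, D. (1991). *Asymptotics for least absolute deviation regression estimators.* Econometric Theory, **7**: 186–199.

Schmisser, E. (2014). *Non-parametric adaptive estimation of the drift for a jump diffusion process.* Stochastic Process. Appl., **124**: 883–914.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Zou, H. and Yuan, M. (2008). *Composite quantile regression and the oracle model selection theory.* Ann. Statist., **36**: 1108–1126.
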